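\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newenvironment{AMS}{\small\bf 2020 AMS subject classification: }{}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.} }{\hspace{0.2cm}$\square$\par\vskip0.2cm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\mathrm{prob}}

\title{Exponential convergence of unsymmetric Kansa collocation along a subsequence: random points,\\ flat MultiQuadrics and Inverse MultiQuadrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The exponential accuracy of Kansa's square collocation method for elliptic problems has so far been a numerical observation. We prove it, along a computable subsequence, for MultiQuadrics and Inverse MultiQuadrics with a fixed and sufficiently small shape parameter $\eps$. We treat Dirichlet problems on $C^2$ domains in $\R^d$, $d\geq 2$, for second order elliptic operators with polynomial coefficients and nonpositive zero order term. The $n$ interior points are i.i.d.\ with a bounded density, the boundary points are quasi-uniform and dense enough, and the solution is holomorphic within a distance of order $1/\eps$ from the domain. Almost surely, the error is $O(\eps^{(1-2\gamma)(d!\,n)^{1/d}})$ for a fraction at least $1/2-\gamma$ of the large values of $n$, with gaps $O(\log n)$ between them. Here $\gamma$ can be taken arbitrarily small as $\eps$ decreases, and in this limit the exponent is optimal.
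\end{abstract}

\vskip0.5cm
\noindent
\begin{AMS}
{\rm 65D12, 65N12, 65N35, 60B20.}
\end{AMS}
\vskip1cm

\section{Introduction}

Kansa's method \cite{K90} solves a boundary value problem by placing one radial basis function (RBF) at each collocation point and solving the resulting square, unsymmetric system. It owes much of its popularity to its accuracy. With MultiQuadrics, the computed errors decay exponentially under refinement, and decay faster when the basis is flatter; cf.\ the experiments and empirical error laws in \cite{CGKZ03,HLC07}. For interpolation, exponential convergence is a theorem of Madych and Nelson \cite{MN92}. For collocation there is an obstacle at the outset, since Hon and Schaback \cite{HS01} exhibited singular Kansa matrices; cf.\ also \cite{F07}. The convergence theory for boundary value problems has therefore been developed for modified methods, which use more test points than centers or select the two sets separately, cf.\ e.g.\ \cite{CLS18,LOS06,S07}, and \cite{HNW25} for spheres.

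Random points have recently reopened the study of the original square system. After a first result for Thin-Plate Splines \cite{DASV24}, Cavoretto, Dell'Accio, De Rossi, Sommariva and Vianello \cite{CDDSV24} showed that the MultiQuadric (MQ) and Inverse MultiQuadric (IMQ) Kansa matrices of the Poisson equation are almost surely nonsingular, for i.i.d.\ interior points and arbitrary boundary points. Other kernels are treated in \cite{SV24}, and other operators, with centers distinct from the collocation points, in \cite{MSV25}. These results guarantee that a discrete solution exists. They give no bound on the inverse matrix, and so do not say whether that solution is close to the true one. We know of no exponential error bound for the square MQ system of an elliptic boundary value problem.

In this paper we prove such a bound for the random scheme of \cite{CDDSV24}, with a fixed shape parameter $\eps$, coinciding centers and collocation points, and no oversampling or regularization. For $n$ interior points the error is $\eps^{(1-2\gamma)k}$, where $k\approx (d!\,n)^{1/d}$ and $\gamma>0$ is as small as we wish, provided that $\eps\leq\eps_0(\gamma)$. No method using the same data can do better than $(\eps/C)^{(1+o(1))k}$. We assume a $C^2$ domain, an elliptic operator with polynomial coefficients that obeys the maximum principle, a bounded sampling density, quasi-uniform and sufficiently dense boundary points, and a solution that is holomorphic within a distance of order $1/\eps$ from the domain, as the basis functions are. Moreover, the bound is not proved for every $n$. It is proved for nearly half of the values of $n$, which can be recognized from the inverse matrix, and almost surely one of them is reached by dropping the last $O(\log n)$ points.

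The starting point is the device of \cite{CDDSV24,DASV24} of regarding the determinant as an analytic function of the last random point. This point moves a row and a column together, so it only sees the diagonal of a certain kernel, and we have no sharp lower bound for that diagonal. We move two points instead, which brings in the off-diagonal values, and we replace the zero set theorem for analytic functions by the Remez inequality \cite{BG73}. Several other ideas are borrowed. The alternative between $1\times1$ and $2\times 2$ pivots goes back to \cite{BP71}. Exposing a row and a column at a time is the method of \cite{CTV06} for random symmetric matrices, and combining spread null vectors with exchangeability is the strategy of \cite{RV08}. Lemma \ref{sampling} is a sampling inequality in the spirit of \cite{MN92,RZ10}, and the proof of property (R1) below is the counting argument of \cite{CC05}.

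\section{Convergence of random MQ and IMQ Kansa collocation}

Let $\Omega\subset\R^d$, $d\geq 2$, be a bounded domain with $C^2$ boundary. We choose the unit of length so that $\mathrm{diam}(\Omega)\leq 1/2$, and we fix $r_0>0$ such that $\Omega$ contains a tangent ball of radius $r_0$ at each boundary point. Consider the problem
\begin{equation}\label{bvp}
\LL u=f\ \mbox{ in }\Omega\;,\qquad u=g\ \mbox{ on }\partial\Omega\;,\qquad
\LL=\sum_{i,j}a_{ij}\partial_i\partial_j+\sum_i b_i\partial_i+b_0\;.
\end{equation}
The coefficients are real polynomials of degree at most $\ell$, the matrix $(a_{ij})$ is positive definite on $\overline\Omega$, and $b_0\leq 0$ on $\overline\Omega$. The Poisson equation is the main example. The basis function is
$$
\phi(x)=F(\eps x)\;,\qquad F(x)=(1+|x|^2)^{1/2}\ \mbox{ (MQ)}\;,\qquad F(x)=(1+|x|^2)^{-1/2}\ \mbox{ (IMQ)}\;.
$$

The interior points $P_1,P_2,\dots$ are i.i.d.\ with a bounded probability density $\sigma$ on $\Omega$. The resolution is measured by an integer $k$, and the number $n$ of interior points ranges over
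$$
I_k=\{n\in\mathbb{N}:\ |(d!\,n)^{1/d}-k|\leq 2\}\;.
$$
For each $k$ we fix a set $\QQ=\QQ_k=\{Q_1,\dots,Q_m\}\subset\partial\Omega$ with the following property, where $a_Q>0$ does not depend on $k$.

\begin{itemize}
\item[(Q)] Each point of $\partial\Omega$ is joined to $\QQ$ by a curve in $\partial\Omega$ of length at most $r_0/(16dk)$, and $|Q_h-Q_l|\geq a_Q/k$ for $h\neq l$.
\end{itemize}

\noindent
Maximal separated subsets of $\partial\Omega$ satisfy (Q) for a suitable $a_Q$. Note that $m=O(k^{d-1})=o(n)$.

Let $V_n$ be the span of the functions $\phi(\cdot-P_j)$, $j\leq n$, and $\phi(\cdot-Q_l)$, $l\leq m$. The Kansa solution is the function $u_n\in V_n$ with
$$
\LL u_n(P_i)=f(P_i)\;,\ \ 1\leq i\leq n\;,\qquad u_n(Q_h)=g(Q_h)\;,\ \ 1\leq h\leq m\;.
$$
The matrix of this system is
$$
K_n=\left(\begin{array}{cc}\LL\Phi&\LL\Psi\\ \Phi&\Psi\end{array}\right)
=\left(\begin{array}{cc}
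[\LL\phi(\cdot-P_j)](P_i)&[\LL\phi(\cdot-Q_l)](P_i)\\[2pt]
\phi(Q_h-P_j)&\phi(Q_h-Q_l)\end{array}\right)\;.
$$

Fix $\gamma\in(0,1/2)$ and $\rho\in(0,1/2]$. We call $n\in I_k$ \emph{stable} if $K_n$ is nonsingular and all the entries of the leading $n\times n$ block of $K_n^{-1}$ have modulus at most $\eps^{-(2+\gamma)k}$. This condition is computable and does not involve $f$ or $g$. Let $\mathcal{A}_\eps$ be the space of real functions on $\Omega$ with a bounded holomorphic extension to $\{z\in\mathbb{C}^d:\mathrm{dist}(z,\Omega)<\rho/\eps\}$, and let $\|u\|_\eps$ be the supremum of $|u|$ on that set. This space contains the basis functions and all real entire functions. Our main result is the following.

\begin{theorem}\label{main}
Under the above assumptions there are positive constants $\eps_0,k_0,C_*,c_*$, depending only on $\Omega,\LL,\sigma,a_Q,\gamma,\rho$, such that the following statements hold for MQ and IMQ whenever $0<\eps\leq\eps_0$ and $k\geq k_0$.
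\begin{itemize}
\item[(i)] With probability at least $1-k^{-4}$, for every stable $n\in I_k$ and every problem \eqref{bvp} whose solution $u$ belongs to $\mathcal{A}_\eps$,
\begin{equation}\label{error}
\|u-u_n\|_{C^2(\overline\Omega)}\leq \eps^{(1-2\gamma)k}\,\|u\|_\eps\;.
\end{equation}
\item[(ii)] If $n,n+1\in I_k$, at least one of them is stable with probability at least $1-C_*\eps^{c_*}-k^{-4}$.
\item[(iii)] With probability at least $1-k^{-2}$, in every block of $C_*\log k$ or more consecutive elements of $I_k$ the fraction of stable ones is at least $1/2-\gamma$.
\end{itemize}
\end{theorem}

By (i), (iii) and the Borel--Cantelli lemma we get at once almost sure (a.s.) convergence.

\begin{corollary}\label{cor}
Fix $\eps\in(0,\eps_0]$. For each $n$ let $k=\lfloor(d!\,n)^{1/d}\rfloor$, and let $n^*$ be the largest stable element of $I_k$ not exceeding $n$. Almost surely, for all large $n$ the index $n^*$ exists, $n-n^*=O(\log n)$, and $u_{n^*}$ satisfies \eqref{error} for every $u\in\mathcal{A}_\eps$.
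\end{corollary}

Some comments are in order before the proof. First, the exponent is nearly optimal. Since $n+m=(1+o(1))k^d/d!$, some nonzero polynomial $p$ of degree $j=(1+o(1))k$ is annihilated by all the collocation functionals. By \eqref{remez} below, $\|p\|_\eps\leq(C/\eps)^j\max_{\overline\Omega}|p|$. No method based on these data can distinguish $p$ from $-p$, so its worst case error on the unit ball of $\mathcal{A}_\eps$ is at least $(\eps/C)^{(1+o(1))k}$.

Second, the constants do not depend on $\eps$, which may therefore vary with $k$. If $u$ is entire of exponential type and $\eps=1/k$, then \eqref{error} gives the error $e^{O(k)}k^{-(1-2\gamma)k}$, and the probability in (ii) tends to one.

Finally, the theorem concerns exact arithmetic, and we have not estimated $\eps_0$. We do not know whether unstable indices really occur with positive frequency. The fraction $1/2$ is the natural limit of our argument, which does not distinguish Kansa matrices from skew-symmetric ones, and those are singular at every odd order.

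\subsection{Polynomials and the native space}

From now on $k$ is large and $\eps$ is small. We translate the origin to $Q_1$, so that $|x|\leq1/2$ on $\overline\Omega$, and we put
$$
\eta=\gamma/12\;,\qquad k_-=\lfloor(1-\eta)k\rfloor\;,\qquad k_+=\lceil(1+\eta)k\rceil\;.
$$
The letter $C$ denotes constants that depend only on the data listed in Theorem \ref{main}. We write $A\preceq B$, or $B\succeq A$, for $A\leq e^{Ck}B$. Thus powers of $k$ are invisible in this notation, and $A\preceq\eps^{\eta k/2}B$ implies $A\leq B/2$ once $\eps_0$ is small. We use this last fact to absorb terms. For a vector or a matrix, $|\cdot|_\infty$ is the largest modulus of an entry.

For a power series $v=\sum v_\alpha x^\alpha$ in $d$ or $2d$ variables, let $\|v\|=\sum|v_\alpha|$ and let $T_jv$ be the truncation at total degree $j$. This norm is submultiplicative, and $\|v\|_{C^2(\overline\Omega)}\leq C\|v\|$. Summing the tail of the series shows that, for $j\geq1$,
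\begin{equation}\label{tail}
|v_\alpha|\leq A(C\eps)^{|\alpha|}\ \mbox{ for all }\alpha\quad\Longrightarrow\quad
\|v-T_jv\|+\|\LL(v-T_jv)\|\leq A(C'\eps)^{j}\;.
\end{equation}

Let $\Pi_j$ be the space of polynomials of degree at most $j$. The Remez inequality of \cite{BG73} states that
$\sup_B|p|\leq(4D\,\mathrm{meas}(B)/\mathrm{meas}(A))^j\sup_A|p|$
for $p\in\Pi_j$, a convex body $B\subset\R^D$ and a measurable set $A\subset B$ of positive measure. On $B=[-1,1]^D$ we also have $\|p\|\leq C^j\sup_B|p|$ for $j\geq 1$, by Chebyshev expansion. Hence, if $p\neq0$, the set $\{x\in B:|p(x)|\leq t^j\|p\|\}$ has measure at most $Ct$. It follows that
\begin{equation}\label{remez}
\|p\|\leq C^j\|p\|_{L^2(\Omega)}\;,\qquad \prob\{|p(P_1)|\leq t^j\|p\|\}\leq Ct\quad(t>0)\;.
\end{equation}
The second inequality also holds for $p(P_1,P_2)$, when $p$ has $2d$ variables.

Let $\varsigma=1$ for IMQ and $\varsigma=-1$ for MQ, and define
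$$
\kappa(x,y)=\varsigma\,\big(\phi(x-y)-\phi(x)\phi(y)\big)\;,\qquad e_j(x)=\exp(-j\eps^2|x|^2)\;.
$$

\begin{lemma}\label{native}
The kernel $\kappa$ is positive semidefinite on $\R^d$ and strictly positive definite on $\R^d\setminus\{0\}$. The elements of its reproducing kernel Hilbert space $H$ vanish at $0$, and the following hold.
\begin{itemize}
\item[(a)] Each $v\in H$ equals its Taylor series for $|x|<1/(C\eps)$, and its coefficients satisfy $|v_\alpha|\leq C(C\eps)^{|\alpha|}\|v\|_H$.
\item[(b)] If $p\in\Pi_j$, $j\geq1$, and $p(0)=0$, then $pe_j\in H$ and
$$\|pe_j\|_H\leq C^j\sum_\alpha|p_\alpha|\eps^{-|\alpha|}\leq(C/\eps)^j\|p\|\;.$$
\end{itemize}
\end{lemma}

\begin{proof}
By dilation it is enough to treat $\eps=1$ (apart from the last inequality, which is obvious). For a finitely supported real measure $\mu$, write $F[\mu]=\iint F(x-y)\,d\mu\,d\mu$ and $\kappa[\mu]=\iint\kappa\,d\mu\,d\mu$. Let $\mu'=\mu-a\delta_0$, with $a=\mu(F)$ for IMQ and $a=\mu(1)$ for MQ. Expanding the squares gives
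$$
\kappa[\mu]=F[\mu']\ \mbox{ (IMQ)}\;,\qquad \kappa[\mu]=(\mu(F)-a)^2-F[\mu']\ \mbox{ (MQ)}\;.
$$
For MQ the measure $\mu'$ has total mass zero. In both cases, by \cite[Ch.~8, in particular Thm.~8.15]{W05}, $\varsigma F[\mu']$ is a positive multiple of $\int|\widehat{\mu'}(\omega)|^2|\omega|^{-b}\mathcal{K}_b(|\omega|)\,d\omega$, where $b=(d-\varsigma)/2$ and $\mathcal{K}_b$ is the modified Bessel function. Since $\mathcal{K}_b(r)\geq\mathcal{K}_{1/2}(r)=\sqrt{\pi/(2r)}\,e^{-r}$, we obtain
$$
\kappa[\mu]\geq C^{-1}\int|\widehat{\mu'}(\omega)|^2e^{-2|\omega|}\,d\omega\;.
$$
This proves the assertions on definiteness. Also $\kappa(\cdot,0)=0$.

Let $v=pe_j$. Since $v(0)=0$ we have $\mu(v)=\mu'(v)$, and the Cauchy--Schwarz inequality gives $\mu(v)^2\leq C\kappa[\mu]\int|\hat v|^2e^{2|\omega|}$. This holds for every $\mu$, so $v\in H$. By Plancherel's theorem and a shift of contour,
$$
\|v\|_H^2\leq C\sum_{\vartheta\in\{\pm1\}^d}\int|\hat v(\omega)|^2e^{2\vartheta\cdot\omega}d\omega
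\leq C\sum_{\vartheta\in\{\pm1\}^d}\int|v(x+i\vartheta)|^2dx\leq C^{j}\|p\|^2\;,
$$
because $|v(x+i\vartheta)|\leq\|p\|(|x|+\sqrt d)^je^{jd-j|x|^2}$. This is (b).

The functional $v\mapsto v_\alpha$ is represented in $H$ by $r_\alpha=\partial_y^\alpha\kappa(\cdot,0)/\alpha!$. Its squared norm is the coefficient of $x^\alpha y^\alpha$ in $\kappa$, so $\|r_\alpha\|_H\leq C^{|\alpha|+1}$ by Cauchy's estimates. For small $y$ the series $\sum y^\alpha r_\alpha$ converges in $H$. It converges pointwise to $\kappa(\cdot,y)$, since $\kappa(x,\cdot)$ is holomorphic for $|y|<1/2$ for every real $x$. This is (a).
\end{proof}

We now eliminate the boundary points. The Schur complement of the first diagonal entry of $\Psi$ is $\varsigma(\kappa(Q_h,Q_l))_{h,l\geq2}$, so $\Psi$ is nonsingular. By the quotient rule for Schur complements, the subspace $H_Q$ of the functions of $H$ that vanish on $\QQ$ has the reproducing kernel
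$$
\kappa_Q(x,y)=\varsigma\Big(\phi(x-y)-\sum_{h,l}\phi(x-Q_h)(\Psi^{-1})_{hl}\,\phi(Q_l-y)\Big)\;.
$$
Put $G(x,y)=\LL_x\kappa_Q(x,y)$, and for $X=\{x_1,\dots,x_\nu\}\subset\Omega$ let $G_X=(G(x_i,x_j))$. For $X_n=\{P_1,\dots,P_n\}$, the matrix $\varsigma G_{X_n}$ is the Schur complement of $\Psi$ in $K_n$. Therefore
\begin{equation}\label{stable}
n\ \mbox{is stable}\iff G_{X_n}\ \mbox{is nonsingular and}\ |G_{X_n}^{-1}|_\infty\leq\eps^{-(2+\gamma)k}\;.
\end{equation}
For $c\in\R^\nu$ define
$$
v_c=\sum_jc_j\,\kappa_Q(\cdot,x_j)\;,\qquad w_c=\sum_ic_i\,G(x_i,\cdot)\;.
$$
These functions represent in $H_Q$ the functionals $v\mapsto\sum c_jv(x_j)$ and $v\mapsto\sum c_i\LL v(x_i)$. They satisfy $\LL v_c(x_i)=(G_Xc)_i$ and $w_c(x_j)=(G_X^Tc)_j$. All the sets $X$ below have a cardinality $\nu$ within distance $2$ of $I_k$, so that $\nu=(1+o(1))k^d/d!$ and $\nu\leq k^d$. Applying each functional to its own representer gives
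\begin{equation}\label{energy}
\|z\|_H^2\preceq|c|_\infty\|z\|\qquad\mbox{for } z=v_c\mbox{ and for }z=w_c\;.
\end{equation}

\subsection{Regular sets of interior points}

Let $k_Q$ be the least integer with $\dim\Pi_{k_Q}>m$, so that $k_Q\leq Ck^{1-1/d}$. Fix $q\in\Pi_{k_Q}$ vanishing on $\QQ$, with $\|q\|=1$. Put $j_s=\lceil ds^{1/d}\rceil$, so that $\dim\Pi_{j_s}>s$. We call a set $X$ of $\nu$ points \emph{regular} if it has the following three properties.
\begin{itemize}
\item[(R1)] $\|p\|\leq e^{C_0k}\max_X|p|$ for all $p\in\Pi_{k_-+\ell}$.
\item[(R2)] $|q|\geq\nu^{-C_0k_Q}$ on $X$.
\item[(R3)] In every subset $S\subset X$ with $s\geq1$ elements, more than $s/2$ points $x$ admit a polynomial $p\in\Pi_{2j_s}$ with $\|p\|\leq1$, $p=0$ on $S\setminus\{x\}$ and $|p(x)|\geq(s/(e\nu))^{C_0j_s}$.
\end{itemize}
Regularity does not depend on the order of the points. The constant $C_0$ is fixed by the next lemma.

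\begin{lemma}\label{regular}
If $C_0$ is large enough, $\nu$ i.i.d.\ points with density $\sigma$ form a regular set with probability at least $1-3\nu^{-5}$.
\end{lemma}

\begin{proof}
(R1) For large $k$ we have $D=\dim\Pi_{k_-+\ell}\leq(1-\eta)\nu$, and a.s.\ any $D$ of the points are unisolvent for $\Pi_{k_-+\ell}$. On the compact polytope $\{p:\max_X|p|\leq1\}$ the norm is maximal at a vertex. A vertex interpolates values $\pm1$ at $D$ of the points, which leaves at most $4^\nu$ candidates. Each candidate $p$ is independent of the other $\nu-D$ points. If it lies in the polytope and $\|p\|>e^{C_0k}$, all these points satisfy $|p|\leq e^{-C_0k}\|p\|$. By \eqref{remez}, (R1) fails with probability at most $4^\nu(Ce^{-C_0})^{\eta\nu}\leq\nu^{-5}$.

(R2) By \eqref{remez}, this fails with probability at most $C\nu^{1-C_0}\leq\nu^{-5}$.

(R3) Fix $s$ indices and call the corresponding points $y_1,\dots,y_s$. For each $l$ choose $p_l^-,p_l^+\in\Pi_{j_s}$ of norm one, where $p_l^-$ vanishes at $y_1,\dots,y_{l-1}$ and is a measurable function of these points only, and $p_l^+$ is chosen likewise for $y_{l+1},\dots,y_s$. Let $t=(s/(e\nu))^{C_0/2}$. By \eqref{remez} and successive conditioning, the probability that $|p_l^-(y_l)|\leq t^{j_s}$ for $s/4$ or more values of $l$ is at most $2^s(Ct)^{s/4}$. The same holds for $p_l^+$, conditioning in the reverse order. Outside these two events, the product $p_l^-p_l^+$ has the required properties for more than $s/2$ values of $l$. Summing over all subsets, (R3) fails with probability at most
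$$
\sum_{s=1}^\nu\Big(\frac{e\nu}{s}\Big)^s2^{s+1}(Ct)^{s/4}\leq\sum_{s=1}^\nu\Big(\frac{s}{e\nu}\Big)^{6s}\leq\nu\,(e\nu)^{-6}\leq\nu^{-5}\;,
$$
provided that $C_0$ is large.
\end{proof}

\begin{lemma}\label{sampling}
Let $X$ be regular and $v\in H_Q$. Then
\begin{align}
\|v\|&\preceq\|\LL v\|+\eps^{8dk}\|v\|_H\;,\label{S0}\\
\|v\|&\preceq\max_X|\LL v|+\eps^{k_-}\|v\|_H\;,\label{S1}\\
\|v\|&\preceq\max_X|v|+\eps^{k_-}\|v\|_H\;.\label{S2}
\end{align}
\end{lemma}

\begin{proof}
Let $p\in\Pi_j$ with $j\leq8dk$. On a great circle of an interior tangent ball, $p$ is a trigonometric polynomial of degree at most $j$. By Bernstein's inequality, the tangential derivatives of $p$ on $\partial\Omega$ are thus bounded by $(j/r_0)\max_{\overline\Omega}|p|$. Hence (Q) gives $\max_{\partial\Omega}|p|\leq\max_\QQ|p|+\frac12\max_{\overline\Omega}|p|$. The maximum principle \cite[Thm.~3.7]{GT01} states that $\max_{\overline\Omega}|p|\leq\max_{\partial\Omega}|p|+C\max_{\overline\Omega}|\LL p|$. Together with \eqref{remez}, these inequalities yield
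$$
\|p\|\preceq\max_\QQ|p|+\|\LL p\|\;.
$$
Take $p=T_jv$. By Lemma \ref{native}(a) and \eqref{tail}, the quantities $\|v-p\|$, $\|\LL(v-p)\|$ and $\max_\QQ|p|$ are all $\preceq\eps^j\|v\|_H$. The choice $j=8dk$ gives \eqref{S0}. The choice $j=k_-$ gives \eqref{S1} by applying (R1) to $\LL p$, and \eqref{S2} by applying (R1) to $p$.
\end{proof}

The next lemma shows in particular that an approximate null vector of $G_X$ cannot be concentrated on a few points. We put $\delta_0=(24d)^{-d}$.

\begin{lemma}\label{spread}
Let $X$ be regular and $c\in\R^\nu$.
\begin{itemize}
\item[(a)] $|c|_\infty\preceq\eps^{-14dk}\|\LL v_c\|$ and $|c|_\infty\preceq\eps^{-14dk}\|w_c\|$.
\item[(b)] If $|G_Xc|_\infty\leq2\eps^{2k}|c|_\infty$ or $|G_X^Tc|_\infty\leq2\eps^{2k}|c|_\infty$, then at least $\delta_0\nu$ entries of $c$ have modulus $\succeq|c|_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $c_1^*\geq\dots\geq c_\nu^*$ be the ordered moduli of the entries, and $c^*_{\nu+1}=0$. Let $z$ be $v_c$ or $w_c$, and correspondingly let $\mu_l(v)$ be $v(x_l)$ or $\LL v(x_l)$. Then $\langle z,v\rangle_H=\sum c_l\mu_l(v)$ for $v\in H_Q$.

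Apply (R3) to the set $S$ of the points that carry the $s$ largest entries. One of the points that it provides, say $x_i$ with polynomial $p$, has $|c_i|\geq c^*_{\lceil s/2\rceil}$. Put $J(s)=k_Q+6j_s+2$ and
$$
v=q\,p^3e_{J(s)}\ \ \mbox{ if }z=v_c\;,\qquad v=q\,p^3|x-x_i|^2e_{J(s)}\ \ \mbox{ if }z=w_c\;.
$$
By Lemma \ref{native}(b), $v\in H_Q$ and $\|v\|_H\leq(C/\eps)^{J(s)}$. We have $|\mu_l(v)|\leq C^{J(s)}$ for all $l$, and $\mu_l(v)=0$ at the points of $S\setminus\{x_i\}$. Moreover $\mu_i(v)$ is the value of $q\,p^3e_{J(s)}$ at $x_i$, multiplied in the second case by $2\sum_la_{ll}(x_i)\geq1/C$. Using (R2) and (R3) we get
$$
c^*_{\lceil s/2\rceil}\leq A_s\big(c^*_{s+1}+\eps^{-J(s)}\|z\|_H\big)\;,\qquad
\log A_s=C\big(k_Q\log k+j_s\log(e\nu/s)\big)\;.
$$
Iterate this inequality along $s_0=s$, $s_{l+1}=\lceil s_l/2\rceil$, until the value $1$ is reached. There are $O(\log k)$ steps, and $k_Q\log^2k=o(k)$. Since the $s_l$ decrease geometrically, $\sum_lj_{s_l}\log(e\nu/s_l)\leq C\nu^{1/d}\leq Ck$. Therefore
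\begin{equation}\label{iterate}
|c|_\infty\preceq c^*_{s+1}+\eps^{-J(s)}\|z\|_H\;.
\end{equation}

(a) Take $s=\nu$, for which $J(s)\leq7dk$. Then $|c|_\infty\preceq\eps^{-7dk}\|z\|_H$. By \eqref{energy} this implies $\|z\|_H\preceq\eps^{-7dk}\|z\|$, and so $|c|_\infty\preceq\eps^{-14dk}\|z\|$. For $z=v_c$, \eqref{S0} gives in addition $\|z\|\preceq\|\LL z\|+\eps^{dk}\|z\|$, where the last term can be absorbed.

(b) Take $z=v_c$ and use \eqref{S1} in the first case; take $z=w_c$ and use \eqref{S2} in the second. By \eqref{energy},
$$
\|z\|_H^2\preceq|c|_\infty\big(\eps^{2k}|c|_\infty+\eps^{k_-}\|z\|_H\big)\;,
$$
whence $\|z\|_H\preceq\eps^{k_-}|c|_\infty$. For $s=\lfloor\delta_0\nu\rfloor$ we have $J(s)\leq k_Q+k/4+8\leq k/2$. The last term of \eqref{iterate} is then $\preceq\eps^{k_--k/2}|c|_\infty$ and can be absorbed, leaving $|c|_\infty\preceq c^*_{s+1}$.
\end{proof}

\subsection{Adding two points}

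Define
$$
\theta=\eps^{\eta k}\;,\qquad\tau=\eps^{(2+3\eta)k}\;,\qquad\Lambda=\theta^{-8}\tau^{-1}=\eps^{-(2+11\eta)k}\;.
$$
The following lemma is the main estimate. It will be applied when $B$ is an inverse matrix, and it is essential that no bound on $B$ is assumed.

\begin{lemma}\label{schur}
Let $X$ be regular, let $B$ be any real $\nu\times\nu$ matrix, and put
\begin{equation}\label{Gamma}
\Gamma(x,y)=G(x,y)-\sum_{i,j}G(x,x_j)B_{ji}\,G(x_i,y)\;,\qquad M=\|\Gamma\|\;.
\end{equation}
Then $M\geq\tau$. Moreover, if $P,P'$ are independent points with density $\sigma$,
$$
\prob\{|\Gamma(P,P')|<\theta M\}\leq C\eps^{\eta/(33d)}\;.
$$
\end{lemma}

\begin{proof}
\emph{Lower bound for $M$.} The functions $v=q\,p\,e_{k_+}$, with $p\in\Pi_{k_+-k_Q}$, form a subspace of $H_Q$ of dimension greater than $\nu$. By Lemma \ref{native}(b) and \eqref{remez} they satisfy $\|v\|_H\preceq\eps^{-k_+}\|v\|_{L^2(\Omega)}$. Hence the $(\nu+1)$-th singular value $s_*$ of the compact restriction operator $E:H_Q\to L^2(\Omega)$ satisfies $s_*\succeq\eps^{k_+}$.

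In the span of the first $\nu+1$ right singular vectors, choose $v$ with $\|v\|_H=1$ and $\LL v=0$ on $X$. Then $\|v\|_{L^2(\Omega)}\geq s_*$, and
$$
v=E^*\psi=\int_\Omega\kappa_Q(\cdot,y)\psi(y)\,dy\qquad\mbox{with }\ \|\psi\|_{L^2(\Omega)}\leq1/s_*\;.
$$
Since $\int_\Omega G(x_i,y)\psi(y)\,dy=\LL v(x_i)=0$ for all $i$, we have $\LL v=\int_\Omega\Gamma(\cdot,y)\psi(y)\,dy$, and so $\|\LL v\|\leq CM/s_*$. Now \eqref{S0} gives $s_*\preceq M/s_*+\eps^{8dk}$. Absorbing the last term, we find $M\succeq s_*^2\succeq\eps^{2k_+}$, which implies $M\geq\tau$.

\emph{Upper bound for $B$.} Write $R=G-\Gamma=\sum_jG(x,x_j)c_j(y)$, where $c_j(y)=\sum_iB_{ji}G(x_i,y)$. Apply the first inequality of Lemma \ref{spread}(a) to the coefficient of each monomial $y^\beta$, and sum over $\beta$. This gives $\|c_j\|\preceq\eps^{-14dk}\|R\|$. The second inequality, applied to the rows of $B$, then gives $|B|_\infty\preceq\eps^{-28dk}\|R\|$. By Lemma \ref{native}(a), the Taylor coefficients of $\kappa_Q$ are bounded by $C(C\eps)^{|\alpha|+|\beta|}$, so $\|R\|\leq M+C$. Since $M\geq\tau\geq\eps^{3k}$, we conclude that
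$$
1+|B|_\infty\preceq\eps^{-(28d+3)k}M\;.
$$

\emph{Reduction to a polynomial.} We have $\Gamma=\LL_x\Gamma_0$, where
$$
\Gamma_0(x,y)=\kappa_Q(x,y)-\sum_{i,j}\kappa_Q(x,x_j)B_{ji}\,G(x_i,y)\;.
$$
The functions $\kappa_Q(\cdot,x_j)$ and $G(x_i,\cdot)$ have $H$-norm at most $C$. Thus the Taylor coefficients of $\Gamma_0$ are bounded by $C(1+\nu^2|B|_\infty)(C\eps)^{|\alpha|+|\beta|}$. The polynomial $p=\LL_xT_{32dk}\Gamma_0$ has degree at most $33dk$, and by \eqref{tail}
$$
\|\Gamma-p\|\preceq\eps^{32dk}(1+|B|_\infty)\preceq\eps^{(4d-3)k}M\;.
$$
Hence $\|\Gamma-p\|\leq\theta M\leq M/2$. It follows that $|\Gamma(P,P')|<\theta M$ implies $|p(P,P')|\leq4\theta\|p\|$. The claim is now \eqref{remez}, with $j=33dk$ and $t=(4\theta)^{1/j}$.
\end{proof}

Since the matrices $G_X$ are not known in advance to be nonsingular, we use a small shift, as a device of the proof only. By Fubini's theorem there is a deterministic $\lambda\in(0,\eps^{4k}]$ such that $G_Y+\lambda I$ is a.s.\ nonsingular for every finite subset $Y$ of the random sequence. Put
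$$
B_Y=(G_Y+\lambda I)^{-1}\;,
$$
with rows and columns indexed by the points of $Y$. Call $Y$ \emph{bad} if $|B_Y|_\infty>\Lambda$. If $X_n$ is not bad, then $n\lambda\Lambda\leq1/2$ and a Neumann series gives $|G_{X_n}^{-1}|_\infty\leq2\Lambda\leq\eps^{-(2+\gamma)k}$. By \eqref{stable},
\begin{equation}\label{unstable}
n\ \mbox{unstable}\quad\Longrightarrow\quad X_n\ \mbox{bad}\;.
\end{equation}

\begin{lemma}\label{many}
If a set $Y$ of $\nu$ points is regular and bad, at least $\delta_0^2\nu^2$ entries of $B_Y$ have modulus at least $\theta\Lambda$.
\end{lemma}

\begin{proof}
A column $c$ of $B_Y$ with $|c|_\infty\geq\eps^{-2k}$ satisfies $|G_Yc|_\infty\leq1+\lambda|c|_\infty\leq2\eps^{2k}|c|_\infty$. The same holds for the rows, with $G_Y^T$. By Lemma \ref{spread}(b), the column containing the largest entry has at least $\delta_0\nu$ entries of modulus $\succeq\Lambda$, which are therefore larger than $\eps^{-2k}$. Apply Lemma \ref{spread}(b) again to each of the corresponding rows.
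\end{proof}

For distinct $x,y\in Y$, we call $X=Y\setminus\{x,y\}$ the \emph{base} of the pair $\{x,y\}$ in $Y$. Define $\Gamma$ and $M$ by \eqref{Gamma} with $B=B_X$. The pair is \emph{exceptional in $Y$} if its base is regular and $\min(|\Gamma(x,y)|,|\Gamma(y,x)|)<\theta M$.

\begin{lemma}\label{pair}
Suppose that $\{x,y\}$ has a regular base and is not exceptional in $Y$. Suppose also that one entry of the principal $2\times2$ block of $B_Y$ on $\{x,y\}$ has modulus at least $A$, where $A\geq4\theta^{-2}\tau^{-1}$. Then all four entries have modulus at least $\theta^2A/8$, and
$$
|(B_{Y\setminus\{y\}})_{xx}|\leq4\theta^{-2}\tau^{-1}\;.
$$
\end{lemma}

\begin{proof}
The block is the inverse of the Schur complement
$$
S=\left(\begin{array}{cc}\Gamma(x,x)+\lambda&\Gamma(x,y)\\ \Gamma(y,x)&\Gamma(y,y)+\lambda\end{array}\right)\;,
$$
and $(B_{Y\setminus\{y\}})_{xx}=1/S_{11}$. As $\lambda\leq\tau\leq M$, we have $|S|_\infty\leq2M$. By Cramer's rule, $|\det S|\leq2M/A\leq\theta^2M^2/2$. But $|S_{12}S_{21}|\geq\theta^2M^2$, so $|S_{11}S_{22}|\geq\theta^2M^2/2$. Thus all the entries of $S$ have modulus at least $\theta^2M/4\geq\theta^2\tau/4$, and both assertions follow.
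\end{proof}

\subsection{Proof of Theorem \ref{main}}

For $n\in I_k$ consider the four pairs
\begin{equation}\label{four}
\begin{array}{l}
\{P_{n-3},P_{n-2}\},\ \{P_{n-3},P_n\},\ \{P_n,P_{n+1}\}\ \mbox{ in }X_{n+1}\;,\\[3pt]
\{P_{n-1},P_n\}\ \mbox{ in }X_n\;.
\end{array}
\end{equation}
Let $\mathcal{R}$ be the event that, for all $n\in I_k$, the sets $X_n$, $X_{n+1}$ and the bases of these four pairs are regular. Since $I_k$ has $O(k^{d-1})$ elements, Lemma \ref{regular} gives
\begin{equation}\label{R}
\prob(\mathcal{R}^c)\leq Ck^{-4d-1}\leq k^{-4}\;.
\end{equation}

\vskip0.1cm
\noindent
{\bf Proof of (i).} We work on $\mathcal{R}$, with $n$ stable and $\|u\|_\eps=1$. The method reproduces $V_n$, which contains $\phi=\phi(\cdot-Q_1)$. Subtracting $u(0)\phi$, we may assume that $u(0)=0$ and that $|u(z)|\leq C$ for complex $|z|<\rho/\eps$.

We first observe that there is an integer $J_1\leq Ck$ such that any data on $\QQ$ bounded by $1$ are interpolated by some $p\in\Pi_{J_1}$ with $\|p\|\preceq1$. Indeed, for odd $N$ the function $U(t)=\sin(N\arcsin t)/(Nt)$ is an even polynomial of degree $N-1$, with $U(0)=1$ and $|U(t)|\leq\min(1,1/(N|t|))$ on $[-1,1]$. So $p_h(x)=U(|x-Q_h|)^{d+1}$ is a polynomial in $x$, bounded by $1$ on $\Omega$. By the separation in (Q),
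$$
\sum_{h\neq l}|p_h(Q_l)|\leq C\big(k/(a_QN)\big)^{d+1}\leq1/2
$$
if $N$ is a large multiple of $k$, rounded to an odd integer. The observation follows by diagonal dominance and \eqref{remez}.

Let $J=J_1+k$ and $p'=T_J(u/e_J)$. By Cauchy's estimates, the Taylor coefficients of $u/e_J$ are bounded by $Ce^J(C\eps)^{|\alpha|}$. Lemma \ref{native}(b) and \eqref{tail} give $\|p'e_J\|_H\preceq1$ and $\|u-p'e_J\|\preceq\eps^J$. Choose $p''\in\Pi_{J_1}$ with $p''e_{J_1}=u-p'e_J$ on $\QQ$ and $\|p''\|\preceq\eps^J$. Then $p''(0)=0$ and $\|p''e_{J_1}\|_H\preceq\eps^k$. Hence $v=p'e_J+p''e_{J_1}\in H$ satisfies
$$
v=u\ \mbox{ on }\QQ\;,\qquad\|v\|_H\preceq1\;,\qquad\|u-v\|\preceq\eps^k\;.
$$
Let $\tilde u\in V_n$ be the orthogonal projection of $v$ onto the span of the functions $\kappa(\cdot,x)$, $x\in\QQ\cup X_n$. Then $v-\tilde u$ vanishes on $\QQ\cup X_n$ and has $H$-norm $\preceq1$. By \eqref{S2},
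$$
\|u-\tilde u\|\preceq\eps^{k_-}\;,\qquad u-\tilde u=0\ \mbox{ on }\QQ\;.
$$

The function $z=u_n-\tilde u$ lies in $V_n$ and vanishes on $\QQ$, so $z=v_c$ for some $c\in\R^n$. The collocation equations read $(G_{X_n}c)_i=\LL z(P_i)=\LL(u-\tilde u)(P_i)$. Thus \eqref{stable} gives $|c|_\infty\preceq\eps^{k_--(2+\gamma)k}$, and \eqref{S1} gives
$$
\|z\|\preceq\eps^{k_-}(1+\|z\|_H)\;.
$$
Inserting this into \eqref{energy}, we get $1+\|z\|_H\preceq1+\eps^{k_-}|c|_\infty\preceq\eps^{2k_--(2+\gamma)k}$. Therefore
$$
\|u-u_n\|\leq\|u-\tilde u\|+\|z\|\preceq\eps^{3k_--(2+\gamma)k}\;.
$$
The exponent is at least $(1-5\gamma/4)k-3$. This proves \eqref{error} for large $k$ and small $\eps$.

\vskip0.2cm
\noindent
{\bf Proof of (ii).} For $n\in I_k$ we define three indicator variables:
\begin{itemize}
\item $\xi_n=1$ if $X_n$ and $X_{n+1}$ are both regular and bad;
\item $\zeta_n=1$ if the entry $(P_{n-3},P_{n-2})$ of $B_{X_{n+1}}$ and the entry $(P_{n-1},P_n)$ of $B_{X_n}$ both have modulus at least $\theta\Lambda$;
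\item $\chi_n=1$ if one of the four pairs \eqref{four} is exceptional.
\end{itemize}
We claim that
\begin{equation}\label{key}
\zeta_n\leq\chi_n\quad\mbox{ on }\mathcal{R}\;.
\end{equation}
Suppose that $\zeta_n=1$ and $\chi_n=0$, and apply Lemma \ref{pair} to the four pairs in turn. The first pair shows that the diagonal entry of $B_{X_{n+1}}$ at $P_{n-3}$ has modulus at least $\theta^3\Lambda/8$. The second shows that the one at $P_n$ has modulus at least $\theta^5\Lambda/64$, which exceeds $4\theta^{-2}\tau^{-1}$. The third then shows that the diagonal entry of $B_{X_n}$ at $P_n$ has modulus at most $4\theta^{-2}\tau^{-1}$. By the fourth, this same entry has modulus at least $\theta^3\Lambda/8=\theta^{-5}\tau^{-1}/8$. This contradiction proves \eqref{key}.

Each pair in \eqref{four} is independent of its base, which contains $P_1,\dots,P_{n-4}$. By Lemma \ref{schur},
\begin{equation}\label{forward}
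\prob\{\chi_n=1\mid P_1,\dots,P_{n-4}\}\leq\delta_1:=C\eps^{\eta/(33d)}\;.
\end{equation}

Next, let $\mathcal{G}_n$ be the $\sigma$-algebra generated by the unordered set $X_n$ and by $P_{n+1},P_{n+2},\dots$. These $\sigma$-algebras increase as $n$ decreases. The variable $\xi_n$ is $\mathcal{G}_n$-measurable, and $\zeta_n$ is $\mathcal{G}_{n-4}$-measurable. Given $\mathcal{G}_n$, the points of $X_n$ appear in uniformly random order. If $\xi_n=1$, Lemma \ref{many} leaves at least $\delta_0^2n^2-O(n)$ choices of $(P_{n-1},P_n)$ that meet the condition in $\zeta_n$. For each of them it leaves at least $\delta_0^2n^2-O(n)$ such choices of $(P_{n-3},P_{n-2})$ among the remaining points of $X_n$. Hence
\begin{equation}\label{backward}
\prob\{\zeta_n=1\mid\mathcal{G}_n\}\geq\beta_0\,\xi_n\;,\qquad\beta_0=\delta_0^4/2\;.
\end{equation}
From \eqref{key}--\eqref{backward} we obtain
$$
\beta_0\,\prob\{\xi_n=1\}\leq\mathbb{E}[\zeta_n]\leq\delta_1+\prob(\mathcal{R}^c)\;.
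$$
By \eqref{unstable}, on $\mathcal{R}$ we have $\xi_n=1$ whenever $n$ and $n+1$ are both unstable. In view of \eqref{R}, this proves (ii).

\vskip0.2cm
\noindent
{\bf Proof of (iii).} Fix a block of $L$ consecutive elements of $I_k$, and let the sums below run over one of its residue classes modulo $5$. By \eqref{backward},
$$
\mathbb{E}\big[2^{-\xi_n\zeta_n}e^{\beta_0\xi_n/2}\mid\mathcal{G}_n\big]\leq1\;,
$$
and the variable in brackets is $\mathcal{G}_{n-5}$-measurable. Successive conditioning gives the first of the two inequalities
$$
\mathbb{E}\big[2^{-\sum\xi_n\zeta_n}\,e^{\beta_0\sum\xi_n/2}\big]\leq1\;,\qquad
\mathbb{E}\big[2^{\sum\chi_n}\big]\leq(1+\delta_1)^L\;.
$$
The second follows in the same way from \eqref{forward}, since $\chi_{n-5}$ depends only on $P_1,\dots,P_{n-4}$. By \eqref{key} and the Cauchy--Schwarz inequality,
$$
\mathbb{E}\big[\mathbf{1}_{\mathcal{R}}\,e^{\beta_0\sum\xi_n/4}\big]\leq e^{\delta_1L/2}\;.
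$$
Take $\eps_0$ so small that $\delta_1\leq\beta_0\gamma/20$. Then Markov's inequality gives
$$
\prob\Big(\mathcal{R}\cap\Big\{\sum\xi_n\geq\gamma L/5\Big\}\Big)\leq e^{-\beta_0\gamma L/40}\;.
$$
There are five residue classes and $O(k^{2d-2})$ blocks. Hence, if $C_*$ is large, with probability at least $1-k^{-2}$ the event $\mathcal{R}$ holds and every block of length $L\geq C_*\log k$ contains fewer than $\gamma L$ indices with $\xi_n=1$.

Let $W$ be the number of unstable indices in such a block. Fewer than $\gamma L$ of them are followed in the block by another unstable index. Each of the others is either followed by a stable index of the block or is its last element. Thus $W\leq\gamma L+(L-W)+1$, which gives $W\leq(1/2+\gamma)L$ as soon as $L\geq1/\gamma$. This proves (iii) and completes the proof of the theorem. \hspace{0.2cm}$\square$

\end{document}
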